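# Aligning Backward Games: A Quadratic Width Threshold for Comparing Attribution Calculations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zimmermann et al. (2026) compare the backward calculations of two ReLU networks by the Hellinger distance between the trajectory laws of an attribution game. This distance takes one backward pass, but it depends on how the neurons are numbered. We determine the cost of removing that dependence for feedforward networks at a fixed input, in the Stopping Game and in the Routing Game at temperature one. We minimize the distance over all ways of renaming and cloning hidden neurons, allowing each layer of width $n$ to grow to $n^\gamma$.

For $\gamma\ge2$, an exact recursion of Hellinger–Kantorovich problems gives the minimum to any precision in polynomial time. Below this threshold approximation fails in the worst case. For every $\varepsilon>0$, with depth part of the input, it is NP-hard to distinguish networks that a permutation brings within distance $\varepsilon$ from networks that stay at distance $1-\varepsilon$ under every widening to $n^{2-\varepsilon}$.

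The tractable distance is the largest cloning-invariant distance below the original one, and it loses sensitivity to randomization. In the Routing Game on wide Gaussian networks of fixed depth with a $\pm1$ input, its square is $\Theta(2^{-k/2})$ when all but the bottom $k$ layers are resampled. The square of the original distance stays above $1/2$.

## 1 Introduction

Backward attribution methods can return nearly the same map after much of a network has been randomized (Adebayo et al., 2018; Sixt et al., 2020). A map therefore says little about whether the calculation behind it has changed. Zimmermann et al. (2026) address this by representing gradients and $\alpha\beta$-LRP as integrals over the trajectories of two games. They compare trajectory laws by their Hellinger distance $\mathrm H$. This distance is computable in linear time and reacts strongly to cascading randomization.

However, $\mathrm H$ identifies two neurons only if they have the same index. Renumbering one hidden layer changes neither the function nor the attribution map, yet it can make $\mathrm H^2$ exceed $1/2$ (Theorem 3). Zimmermann et al. set transport distances aside because they see neither a natural ground cost across permuted neurons nor a local recursion. We ask how far their distance can be improved: can it be made independent of neuron names while remaining computable and sensitive?

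**Comparison after alignment.** Renaming neurons preserves a backward calculation. So does cloning a neuron and dividing its outgoing weights among the clones. We apply these operations to both networks before measuring $\mathrm H$. Write $\mathrm H_\gamma$ for the least value obtainable when each hidden layer of width $n_l$ may grow to $n_l^\gamma$. Thus $\mathrm H_1$ minimizes over permutations, and $\mathrm H_\infty$ allows unlimited cloning.

**Contributions.** All results concern feedforward ReLU networks at a fixed input, with the Routing Game at temperature one.

*(i)* We prove $\mathrm H_2=\mathrm H_\infty$ and give an exact layerwise recursion for this distance, solvable in polynomial time (Theorem 1). Width $n^2$ cannot be replaced by $n^2-1$ (Proposition 1).

*(ii)* Our main result is the matching lower bound. When depth is part of the input, distinguishing $\mathrm H_1\le\varepsilon$ from $\mathrm H_{2-\varepsilon}\ge1-\varepsilon$ is NP-hard (Theorem 2). Unless $\mathrm P=\mathrm{NP}$, this rules out computing any distance that lies between the two.

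*(iii)* In the Routing Game, $\mathrm H_\infty$ contracts with each shared bottom layer. On wide Gaussian networks we determine the rate (Theorem 3). On those networks, no cloning-invariant distance below $\mathrm H$ retains the sensitivity of $\mathrm H$ to top-layer randomization.

## 2 Related Work

**Games and sanity checks.** The two games and their Hellinger comparison are due to Zimmermann et al. (2026), who build on Gaubert and Vlassopoulos (2025). Sixt et al. (2020) explain the insensitivity of maps through products of non-negative matrices. Our upper bound in Theorem 3 applies the related coupling argument of Dobrushin (1956) to whole aligned trajectories.

**Network alignment.** Neuron cloning appears in Net2Net (T. Chen et al., 2016), and its inverse in network bisimulation (Prabhakar, 2022). Singh and Jaggi (2020) align layers by optimal transport. Ainsworth et al. (2023) prove hardness of permutation matching for an inner-product objective on weights. Our gap separates almost identical from almost disjoint calculations, and it survives almost quadratic widening.

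**Distances between Markov chains.** Bisimulation metrics iterate a Wasserstein problem and can be expressed as minima over couplings (D. Chen et al., 2012; Calo et al., 2024). The Weisfeiler–Lehman distance (S. Chen et al., 2022) is likewise a tractable lower bound for a hard matching distance. Theorem 1 follows this pattern with a different one-step problem: the semi-coupling form of the Hellinger–Kantorovich distance (Chizat et al., 2018; Liero et al., 2018). Bauer et al. (2021) study its discrete version and obtain it by minimizing over reparametrizations of surfaces. Bacci et al. (2018) prove NP-hardness of finding the closest chain with few states. We know of no earlier threshold for the width of an alignment.

**Hardness techniques.** Turning solutions of linear equations into relabelings goes back to Cai et al. (1992). O'Donnell et al. (2014) use it for robust graph isomorphism under an average-case hypothesis. Our additional task is to defeat alignments that give each neuron almost $n$ partners. We combine lossless condensers (Guruswami et al., 2009) with coordinate-by-coordinate list decoding in the style of Goldreich and Levin (1989). Marx (2013) also uses hashing to isolate a solution inside an oversized one.

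## 3 Backward Trajectory Laws

A network $A$ has neuron sets $V_0,\dots,V_L$ of sizes $n_l$. The set $V_0$ consists of the pixels, and $V_L$ is a single output neuron. At input $x$, pixels have activations $a_i=x_i$. Other neurons have $a_j=[z_j]^+$, where $z_j=\sum_i a_iW_{ij}+b_j$ and $[t]^\pm=\max(\pm t,0)$. Neuron $j$ is *active* if $z_j>0$.

A trajectory starts at the output. From an active neuron $j$ it draws a sign $\kappa\in\{+,-\}$ and a predecessor $i$. In the Stopping Game (SG) and the Routing Game (RG), the probabilities are

$$
T^{\rm SG}_A(j;\kappa,i)=\frac{[W_{ij}]^\kappa}{\sum_{i'}|W_{i'j}|},\qquad
T^{\rm RG}_A(j;\kappa,i)=\frac12\,\frac{[a_iW_{ij}]^\kappa}{\sum_{i'}[a_{i'}W_{i'j}]^\kappa}.
\tag{1}
$$

We set $0/0=0$, and these probabilities are zero at inactive neurons. With the remaining probability $T_A(j;\dagger)$ the trajectory stops.

These are the kernels that Zimmermann et al. use for their Hellinger distance, with temperature one, no stabilizer and no bias node. They record the player in turn, which carries the same information as the signs.

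Let $\Pi_A$ be the law of the sequence of signs and neurons. For networks on the same neuron sets,

$$
\mathrm H(A,B)^2=1-\mathrm{BC}(A,B),\qquad \mathrm{BC}(A,B)=\sum_\zeta\sqrt{\Pi_A(\zeta)\Pi_B(\zeta)}.
$$

Statements below hold for both games unless one is named.

## 4 Alignment of Calculations

**Definition 1 (Lift).** A *lift* $A'$ of $A$ has neuron sets $U_l$ and surjections $\pi:U_l\to V_l$ that are the identity for $l\in\{0,L\}$. Its biases and weights are

$$
b'_v=b_{\pi v},\qquad W'_{uv}=\sigma(u\mid v)\,W_{\pi u,\pi v}.
$$

Here $\sigma\ge0$, and $\sum_{u\in\pi^{-1}(i)}\sigma(u\mid v)=1$ for all $v\in U_l$ and $i\in V_{l-1}$.

A lift has the same function and the same $\alpha\beta$-LRP maps as $A$ (Lemma 1). If every $\pi$ is bijective, the lift merely renames neurons.

**Definition 2 (Aligned distances).** Let $A,B$ have the same depth and the same input. An *alignment* is a pair of lifts $A',B'$ on common sets $U_l$. Let $\mathrm H_\infty(A,B)$ be the infimum of $\mathrm H(A',B')$ over all alignments. If $A,B$ have the same widths and $\gamma\ge1$, let $\mathrm H_\gamma(A,B)$ be the infimum subject to $|U_l|\le n_l^\gamma$ for every hidden layer.

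For networks on the same neuron sets, $\mathrm H\ge\mathrm H_1\ge\mathrm H_\gamma\ge\mathrm H_\infty$.

### 4.1 Quadratic width

For non-negative vectors $\mu,\nu$ and a non-negative matrix $C$, put

$$
F(\mu,\nu;C)=\max_{P,Q\ge0}\Big\{\sum_{i,i'}C(i,i')\sqrt{P_{ii'}Q_{ii'}}\ :\ \sum_{i'}P_{ii'}=\mu_i,\ \ \sum_iQ_{ii'}=\nu_{i'}\Big\}.
$$

Define similarities between neurons of $A$ and neurons of $B$ by $C_0(i,i')=\mathbf 1\{i=i'\}$ and

$$
C_l(j,j')=\sqrt{T_A(j;\dagger)\,T_B(j';\dagger)}+\sum_\kappa F\big(T_A(j;\kappa,\cdot),\,T_B(j';\kappa,\cdot);\,C_{l-1}\big).
\tag{2}
$$

The last matrix $C_L$ is a scalar.

**Theorem 1 (Exact recursion).**

1. $\mathrm H_\infty(A,B)^2=1-C_L$. The infimum is attained with $U_l=V_l^A\times V_l^B$ in the hidden layers. In particular, $\mathrm H_2=\mathrm H_\infty$.
2. For rational networks and inputs, $\mathrm H_\infty$ can be computed within $2^{-t}$ in time polynomial in $t$ and the instance size.
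3. $\mathrm H_\infty$ is a pseudometric and is unchanged by lifting either network. Every lift-invariant function $D\le\mathrm H$ satisfies $D\le\mathrm H_\infty$.

No ground cost has to be chosen: the pixels determine it through (2). Appendix A gives the proof. The width in the theorem is exactly optimal.

**Proposition 1 (Every pair can be needed).** For every odd $n\ge3$ and every $\varepsilon>0$, there are networks $A,B$ with all hidden widths $n$, and an input, such that $\mathrm H_2(A,B)=0$ while every alignment with hidden widths at most $n^2-1$ has $\mathrm H\ge1-\varepsilon$.

Appendix B gives the example.

### 4.2 Subquadratic width

**Theorem 2 (Hardness below the threshold).** Fix $\varepsilon\in(0,1)$. Given two ReLU networks with the same architecture, of unrestricted depth, it is NP-hard to distinguish

$$
\mathrm H_1(A,B)\le\varepsilon\qquad\text{from}\qquad \mathrm H_{2-\varepsilon}(A,B)\ge1-\varepsilon .
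$$

This holds with a constant number of pixels, weights in $[-1,1]$, and all inputs, biases and activations equal to $1$.

Answering $1/2$ approximates any of these distances within $1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves a smaller constant error for any function between $\mathrm H_\gamma$ and $\mathrm H_1$ with $\gamma<2$.

The networks in Theorem 2 have layers of different widths. The threshold at $2$ also holds for equal widths, with the same budget on both sides of the gap.

**Corollary 1 (Equal widths).** Fix a rational $\gamma\in[1,2)$ and $\varepsilon\in(0,1)$. Distinguishing $\mathrm H_\gamma\le\varepsilon$ from $\mathrm H_\gamma\ge1-\varepsilon$ is NP-hard even when all hidden layers have the same width.

**Proof idea.** Signs cannot be renamed, so they act as public coins. An alignment acts as a prover who chooses the move of $B$ after seeing the move of $A$.

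Our networks make the prover commit to several fingerprints of an assignment before a random system of linear equations is selected. The assignment is then read bit by bit. At a random moment, the trajectory may discard everything except one partial fingerprint and its seed. A width budget permits only a short list of values at that point. These lists make the commitment binding (Lemma 3), so passing most systems requires a good assignment. Appendix C gives the details.

## 5 Aligned Sanity Check

We now consider the Routing Game under cascading randomization. Let $A$ and $B$ share the weights and biases of layers $1,\dots,k$, where $1\le k<L$. For $l\le k+1$, let $\Delta_l$ be the largest total variation distance between rows $T_A(j;\cdot)$ and $T_B(j';\cdot)$ of active neurons in layer $l$.

**Theorem 3 (Loss of sensitivity in the Routing Game).**

1. Suppose both outputs are active and every active neuron receives both a positive and a negative contribution $a_iW_{ij}$. Then $\mathrm H_\infty(A,B)^2\le\Delta_1\cdots\Delta_{k+1}$.
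2. Let $x\in\{\pm1\}^n$. Let $A$ have hidden widths $n$, independent $\mathcal N(0,2/n)$ weights and zero hidden biases. Obtain $B$ by resampling layers $k+1,\dots,L$, and choose output biases that make both outputs active. There is an absolute constant $c>0$ such that, for fixed $k,L$, with probability tending to one as $n\to\infty$,
$$
c\,2^{-k/2}\le\mathrm H_\infty(A,B)^2\le2^{-k/2},\qquad \mathrm H(A,B)^2\ge\tfrac12 .
$$
The last inequality also holds if $B$ is instead a copy of $A$ whose first hidden layer is cyclically renumbered.

By Theorem 1, the upper bounds apply to every lift-invariant distance below $\mathrm H$. The bounds in part 2 do not depend on how many layers were randomized. Appendix D gives the proof.

## 6 Discussion & Conclusion

The trajectory distance can be made independent of neuron names in polynomial time by allowing quadratic cloning. Every smaller exponent makes the aligned distance NP-hard to approximate. Full cloning invariance has its own price: on wide Gaussian networks, the Routing Game distance barely registers randomization far above the input.

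These results do not contradict the experiments of Zimmermann et al., where the two networks have a natural common indexing. They limit the extension of that diagnostic to networks without one.

Our alignments may depend on the explained input. The hardness is worst-case and uses polynomial depth. Theorem 3 does not bound the permutation distance $\mathrm H_1$ from above. Bounded depth, a single alignment for a whole dataset, and architectures with attention remain open.

---

# Supplementary Materials

## A Lifts and the Exact Recursion

**Lemma 1 (Lifts preserve the calculation).** For every input, a lift satisfies $z'_v=z_{\pi v}$ and

$$
T_{A'}(v;\kappa,u)=\sigma(u\mid v)\,T_A(\pi v;\kappa,\pi u),\qquad T_{A'}(v;\dagger)=T_A(\pi v;\dagger).
\tag{3}
$$

It also has the same $\alpha\beta$-LRP map as $A$.

*Proof.* By induction on the layer,

$$
z'_v=b_{\pi v}+\sum_i a_iW_{i,\pi v}\sum_{u\in\pi^{-1}(i)}\sigma(u\mid v)=z_{\pi v}.
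$$

Since $\sigma\ge0$, the same summation preserves both denominators in (1), which gives (3). It also preserves the denominators of the $\alpha\beta$ rule. Relevance summed over the fibers of $\pi$ therefore obeys the recursion of $A$. ∎

### Proof of Theorem 1

**Upper bound on the overlap.** Fix an alignment with maps $\pi_A,\pi_B$ and splits $\sigma_A,\sigma_B$. Let $O(v)$ be the Bhattacharyya coefficient of the two laws started at $v$. Then $O=1$ on pixels, and

$$
O(v)=\sqrt{T_{A'}(v;\dagger)T_{B'}(v;\dagger)}+\sum_{\kappa,u}\sqrt{T_{A'}(v;\kappa,u)T_{B'}(v;\kappa,u)}\;O(u).
\tag{4}
$$

We show $O(v)\le C_l(\pi_Av,\pi_Bv)$ by induction on $l$. Let $P^\kappa_{ii'}$ be the sum of $T_{A'}(v;\kappa,u)$ over all $u$ with $(\pi_Au,\pi_Bu)=(i,i')$. Define $Q^\kappa_{ii'}$ in the same way from $T_{B'}$.

By (3), $P^\kappa$ has row sums $T_A(\pi_Av;\kappa,\cdot)$ and $Q^\kappa$ has column sums $T_B(\pi_Bv;\kappa,\cdot)$. By induction and Cauchy–Schwarz, the sum in (4) is at most

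$$
\sum_{\kappa,i,i'}C_{l-1}(i,i')\sqrt{P^\kappa_{ii'}Q^\kappa_{ii'}}.
$$

Comparison with (2) closes the induction.

**Attainment.** Take $U_l=V_l^A\times V_l^B$ in the hidden layers, with the coordinate projections. For $v=(j,j')$ in a layer $l\ge2$, choose maximizers $P^\kappa,Q^\kappa$ in (2). Each $i$ has $T_A(j;\kappa,i)>0$ for at most one sign. For that sign put

$$
\sigma_A\big((i,i')\mid v\big)=P^\kappa_{ii'}\big/T_A(j;\kappa,i).
$$

If there is no such sign, split uniformly. Define $\sigma_B$ from the columns of $Q^\kappa$ in the same way.

The two rows at $v$ are then exactly $P^\kappa$ and $Q^\kappa$. Layer $1$ needs no splitting, because $F(\mu,\nu;C_0)=\sum_i\sqrt{\mu_i\nu_i}$. Hence (4) coincides with (2), which proves part 1.

**Running time.** The value $F(\mu,\nu;C)$ is the maximum of the linear function $\sum C(i,i')\sqrt{\mu_i\nu_{i'}}\,Y_{ii'}$ over matrices $S,S',Y$ with entries in $[0,1]$ such that

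$$
Y_{ii'}^2\le S_{ii'}S'_{ii'},\qquad \sum_{i'}S_{ii'}\le1,\qquad\sum_iS'_{ii'}\le1 .
$$

This set is convex and has a polynomial-time membership test. If $n$ bounds the widths, it contains the ball of radius $1/(16n)$ around $S=S'\equiv1/(2n)$, $Y\equiv1/(4n)$. Linear optimization over a convex body with a membership test and known inner and outer balls takes time polynomial in the input size and the number of accuracy bits (Grötschel et al., 1988, Chapter 4).

The kernels have polynomial bit length. Since $\sum_{\kappa,i,i'}\sqrt{P^\kappa_{ii'}Q^\kappa_{ii'}}\le1$, recursion (2) is $1$-Lipschitz in $C_{l-1}$ for the maximum norm. Errors therefore only add across layers. Computing $C_L$ within $2^{-2t-2}$ proves part 2.

**Metric properties.** Symmetry is clear. For the triangle inequality, take an alignment of $(A,B)$ on sets $U_l$ and an alignment of $(B,E)$ on sets $\tilde U_l$. Mark the data of the second with tildes.

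On $U_l^*=\{(u,\tilde u):\pi_Bu=\tilde\pi_B\tilde u\}$, define lifts $A^*,B^*,E^*$ with the induced projections and the respective splits

$$
\sigma_A(u\mid v)\,\tilde\sigma_B(\tilde u\mid\tilde v),\qquad
\sigma_B(u\mid v)\,\tilde\sigma_B(\tilde u\mid\tilde v),\qquad
\sigma_B(u\mid v)\,\tilde\sigma_E(\tilde u\mid\tilde v).
$$

Each split sums to one on the fibers of its projection. In (4) for $(A^*,B^*)$, the common factor $\tilde\sigma_B$ sums out. Thus $\mathrm H(A^*,B^*)$ equals the distance of the first alignment. Likewise, $\mathrm H(B^*,E^*)$ equals that of the second. The triangle inequality for $\mathrm H$ now gives the one for $\mathrm H_\infty$.

A lift $A'$ of $A$ is also a lift of itself, so $\mathrm H_\infty(A,A')=0$. Invariance follows from the triangle inequality. Finally, an optimal alignment gives $D(A,B)=D(A',B')\le\mathrm H(A',B')=\mathrm H_\infty(A,B)$. ∎

## B Lower Bounds for a Fixed Alignment

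Fix an alignment and draw $\zeta\sim\Pi_{A'}$. Call $\pi_A\zeta$ the *run* and $\pi_B\zeta$ its *shadow*. They have the same signs. A move is *legal* if the shadow's move has positive probability under $T_B$. A trajectory is legal if all its moves are.

**Lemma 2 (Run and shadow).**

1. Given the entire past of $\zeta$, the run continues according to $T_A$.
2. In layer $l$, the pair of positions of run and shadow lies in a fixed set of at most $|U_l|$ pairs. In layer $0$ the two positions agree.
3. $\mathrm{BC}(A',B')^2\le\mathbb P(\zeta\text{ is legal})$.

*Proof.* Part 1 follows by summing (3) over a fiber. Part 2 follows from Definition 1. Every trajectory in the support of $\Pi_{B'}$ is legal, so Cauchy–Schwarz over that support gives part 3. ∎

### Proof of Proposition 1

Take two pixels, $x=(1,1)$, and hidden layers indexed by $\mathbb Z_n$. Every non-input neuron has bias $1$ and exactly two nonzero incoming weights, $+1$ and $-1$. All activations are then $1$. In both games the sign is a fair coin and determines the move.

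In both networks, the signs $+,-$ lead from the output to neurons $1,0$, and from layer $1$ to pixels $1,2$. Between hidden layers, $A$ moves from $i$ to $i+1$ on $+$ and to $i$ on $-$. Network $B$ does the same from even layers and exchanges the two signs from odd layers. Recursion (2) gives $C_l\equiv1$ for $l\ge1$, so $\mathrm H_2=0$.

An alignment of width at most $n^2-1$ misses a pair in every hidden layer. Consider $2n$ consecutive moves between hidden layers, with $a$ plus signs from even layers and $b$ plus signs from odd layers. If all these moves are legal, the pair of positions changes by $(a+b,a-b)$ modulo $n$.

Since $n$ is odd, this can be any element of $\mathbb Z_n^2$. Some sign sequence therefore leads to a missing pair and forces an illegal move. Hence

$$
\mathbb P(\text{legal})\le(1-4^{-n})^{\lfloor (L-2)/(2n)\rfloor}.
$$

Take $L$ large and apply Lemma 2. ∎

## C Hardness Below Quadratic Width

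### C.1 Programs as networks

A *program* has finite layers of states and one initial state. In state $\omega$ it reads a fair coin $\kappa\in\{+1,-1\}$. It then moves to the next layer according to a distribution $\mathrm{Next}(\omega,\kappa)$. We call a choice *public* if it is read from the coins, and *private* if it is drawn by $\mathrm{Next}$.

To turn a program into a network, use the initial state as the output neuron. Replace every other state $\omega'$ by two neurons $(\omega',+1)$ and $(\omega',-1)$. Those of the last layer are the pixels, each with input $1$. Each non-input neuron representing $\omega$ has bias $1$ and receives weight $\kappa\cdot\mathrm{Next}(\omega,\kappa)(\omega')$ from $(\omega',\kappa)$.

Every pre-activation is then $1-1+1=1$, and both kernels in (1) equal $\frac12\mathrm{Next}(\omega,\kappa)(\omega')$. It therefore suffices to construct two programs on the same state sets.

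### C.2 Tools and parameters

We use two published results.

**Linear equations** (Håstad, 2001). For every $\eta>0$, the following two cases are NP-hard to distinguish for a list of linear equations over $\mathbb F_2$: some assignment satisfies at least a $1-\eta$ fraction, or every assignment satisfies at most a $\frac12+\eta$ fraction.

**Linear condensers** (Guruswami et al., 2009, Theorem 3.3; for linearity see Cheraghchi, 2009). Let $q$ and $h$ be powers of two, and let $m,r\ge1$. There are polynomial-time computable $\mathbb F_2$-linear maps $\varphi_p:\mathbb F_2^m\to\mathbb F_q^r$, indexed by $p\in\mathbb F_q$, such that every $X\subseteq\mathbb F_2^m$ with $|X|\le h^r$ satisfies

$$
\mathbb E_p|\varphi_p(X)|\ge(1-mhr/q)\,|X|.
$$

These are the maps of that theorem restricted to $\mathbb F_2^m\subseteq\mathbb F_q^m$.

**The source problem.** Put $\delta=\varepsilon^2/5$. Choose $\ell$ with $2(2/3)^\ell\le\delta$, and put $\eta=\min\{1/6,\delta/(2\ell)\}$. Form all $\ell$-tuples of equations. Repeat some tuples once so that their number $N$ is a power of two. This at most doubles the fraction occupied by any set of tuples.

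We obtain *tests* $E_cy=b_c$ for $c\in[N]$, with $E_c\in\mathbb F_2^{\ell\times m}$, for which the following cases are NP-hard to distinguish:

- **Yes:** some $y^*\in\mathbb F_2^m$ fails at most a $\delta$ fraction of the tests.
- **No:** every $y\in\mathbb F_2^m$ passes at most a $\delta$ fraction.

By adding unused variables, we may assume that $m$ exceeds any constant depending on $\varepsilon$.

**Parameters.** Fix an integer $r$ with $\varepsilon r^2\ge5r+11$ and a power of two $d\ge2r^2+2$. Let $g$ be the least power of two with $g\ge m$. Set

$$
h=g^r,\qquad q=g^{r+3},\qquad K=h^r=g^{r^2},\qquad \Omega=\mathbb F_q^r .
$$

Then $|\Omega|=g^{r^2+3r}$ and $mhr/q\le r/g^2\le1/(2g)$. Thus

$$
\mathbb E_p|\varphi_p(X)|\ge\Big(1-\frac1{2g}\Big)|X|\qquad\text{whenever }|X|\le K.
\tag{5}
$$

For $\mathbf p\in\mathbb F_q^d$ write $\Phi_{\mathbf p}=(\varphi_{p_1},\dots,\varphi_{p_d})$. Let $y_{>i}$ be $y$ with its first $i$ coordinates set to zero, and put $y_{\le i}=y+y_{>i}$. Let $e_i$ be the $i$-th unit vector.

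### C.3 Short lists make fingerprints binding

Given lists $\mathcal L(i,p)\subseteq\Omega$ for $0\le i<m$ and $p\in\mathbb F_q$, say that $y$ *fits* $\mathbf p$ if

$$
\varphi_{p_j}(y_{>i})\in\mathcal L(i,p_j)\qquad\text{for all }0\le i<m,\ 1\le j\le d.
$$

**Lemma 3 (Binding).** Suppose $\sum_{i,p}|\mathcal L(i,p)|\le gK$. With probability at least $1-1/g$ over uniform $\mathbf p$, the map $\Phi_{\mathbf p}$ is injective on the vectors that fit $\mathbf p$.

*Proof.* Put $Y_m=\{0\}$. For $i<m$, let $Y_i$ consist of the vectors $w=w_{>i}$ with $\mathbb P_p[\varphi_p(w)\in\mathcal L(i,p)]\ge1/g$.

First, $|Y_i|<K$. Otherwise take $X\subseteq Y_i$ of size $K$. For each $p$, at most $|\mathcal L(i,p)|+|X|-|\varphi_p(X)|$ elements of $X$ are mapped into $\mathcal L(i,p)$. Averaging over $p$ and using (5) gives the contradiction

$$
\frac Kg\le\frac{gK}{q}+\frac K{2g}<\frac Kg .
$$

Next, suppose that $y\notin Y_0$ fits $\mathbf p$. Take the largest $i$ with $w:=y_{>i}\notin Y_i$. Then $i<m$ and

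$$
w\in\big(Y_{i+1}+\{0,e_{i+1}\}\big)\setminus Y_i.
$$

There are at most $2mK$ pairs $(i,w)$ of this form, and they do not depend on $\mathbf p$. Each satisfies all $d$ conditions $\varphi_{p_j}(w)\in\mathcal L(i,p_j)$ with probability at most $g^{-d}$. So all fitting vectors lie in $Y_0$, except with probability $2mKg^{-d}$.

Finally, (5) with $|X|=2$ shows that two distinct vectors collide under $\varphi_p$ with probability at most $1/g$. Thus $\Phi_{\mathbf p}$ is injective on $Y_0$, except with probability $K^2g^{-d}$. The two error terms sum to at most $2K^2g^{-d}\le2/g^2\le1/g$. ∎

### C.4 The two programs

Both programs perform $g^3$ rounds. An unfinished run begins each round in a fixed start state and proceeds as follows. All choices are uniform unless stated otherwise.

1. **Seeds.** Choose $\mathbf p\in\mathbb F_q^d$ publicly.
2. **Mask.** Choose $s\in\Omega^d$ privately.
3. **Test.** Choose $c\in[N]$ publicly. Initialize $t\in\mathbb F_2^\ell$ to $0$ in $A$ and to $b_c$ in $B$.
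4. **Scan.** For $i=0,\dots,m-1$:
   - (a) With public probability $1/(2g)$, choose $j\in[d]$ publicly and leave the scan for the *audit* state $(i,p_j,s_j)$. Forget everything else.
   - (b) Otherwise choose a bit $y_{i+1}$ privately and store it for one layer. Then add $y_{i+1}\Phi_{\mathbf p}(e_{i+1})$ to $s$, add $y_{i+1}E_ce_{i+1}$ to $t$, and forget the bit.
5. **Exit.** With public probability $g^{-2}$, choose an $\mathbb F_2$-linear map $\Lambda:\Omega^d\times\mathbb F_2^\ell\to\mathbb F_2^\ell$ publicly and enter the *finished* state with label $\Lambda(s,t)$. Otherwise enter the *idle* state. Forget everything else.

Public choices use one coin per layer, with the partial coin string stored in the state. Each instruction occupies a fixed number of layers. Audit and idle states wait unchanged until the last layer of the round, called its *checkpoint*. Finished states stay unchanged through all remaining rounds. After the last round, each finished label leads to its own terminal state, and all other states lead to one further terminal state.

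The programs have the same state sets and differ only in step 3. Since $r,d,\ell$ are constants, they have size polynomial in $m$ and $N$ and can be built in polynomial time. The networks have $2(2^\ell+1)$ pixels.

A checkpoint contains only audit, idle and finished states. Its width is

$$
n=2\big(mq|\Omega|+1+2^\ell\big)\le g^{r+5}|\Omega|.
$$

Using $d\le g$ and the choice of $r$, we obtain

$$
\frac{d\,n^{2-\varepsilon}}{|\Omega|}\le g^{2r+11}|\Omega|^{1-\varepsilon}\le g^{\,r^2+5r+11-\varepsilon r^2}\le K .
\tag{6}
$$

### C.5 Yes instances

Define a permutation $\theta$ of each layer. It fixes all public data, including the stored coin, and all start, idle, finished and terminal states. After $i$ updates of the scan, it acts on whichever registers are present by

$$
s\mapsto s+\Phi_{\mathbf p}(y^*_{>i}),\qquad t\mapsto t+b_c+E_cy^*_{\le i},\qquad y_{i+1}\mapsto y_{i+1}+y^*_{i+1}.
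$$

Here $i=0$ in steps 2–3 and $i=m$ in step 5. On audit states it acts by $(i,p,v)\mapsto(i,p,v+\varphi_p(y^*_{>i}))$.

Translations preserve the uniform private choices. By linearity, $\theta$ commutes with the updates and the audits. It also sends the initial value of $t$ in $A$ to that in $B$. In step 5 it fixes $(s,t)$ whenever $y^*$ passes test $c$.

Thus $\theta$ sends every move of $A$ to an equally likely move of $B$, except possibly a move that finishes on a test failed by $y^*$. The test is independent of the audit and exit coins, so such a move occurs with probability at most $\delta$. Aligning by $\theta$ gives $\mathrm{BC}\ge1-\delta$, and hence $\mathrm H_1\le\sqrt\delta\le\varepsilon$.

### C.6 No instances

Fix an alignment with at most $n^{2-\varepsilon}$ neurons at every checkpoint. The other widths are irrelevant. While a trajectory is legal, its run and shadow have the same public data and follow the same branches, since these depend only on the coins.

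Fix a round, and condition on a legal, unfinished history up to its start. Let $\mathcal P$ be the set of quadruples $(i,p,v,v')$ such that some neuron of this round's aligned checkpoint represents the audit state $(i,p,v)$ of $A$ and the audit state $(i,p,v')$ of $B$. Then $|\mathcal P|\le n^{2-\varepsilon}$.

Write $s^i,t^i$ for the registers of the run after $i$ updates, and $y$ for its private bits. Use primes for the shadow. Define four events in this round:

- $\mathsf{Bad}$: some move is illegal.
- $\mathsf{Off}$: the trajectory legally reaches step 4(a) at some stage $i$, with $(i,p_j,s^i_j,s'^{\,i}_j)\notin\mathcal P$ for some $j$.
- $\mathsf{Eq}$: it legally reaches step 5 with $(s^m,t^m)=(s'^{\,m},t'^{\,m})$.
- $\mathsf{Win}$: it legally finishes, and run and shadow receive the same label.

**Step 1: leaving $\mathcal P$ is detected.** At the first stage witnessing $\mathsf{Off}$, fix a witnessing $j$. Fresh coins audit this $j$ with probability $1/(2gd)$. A legal continuation would then reach a pair of states absent from the checkpoint. Therefore

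$$
\mathbb P(\mathsf{Off})\le2gd\;\mathbb P(\mathsf{Bad}).
\tag{7}
$$

**Step 2: staying in $\mathcal P$ commits the shadow.** We claim

$$
\mathbb P(\mathsf{Eq}\setminus\mathsf{Off})\le\delta+2/g .
\tag{8}
$$

Since $\mathsf{Eq}$ excludes an audit, it suffices to prove this conditionally on no audit occurring in the round. Let $\mathcal F$ be the history of $\zeta$ through the choice of the mask. By Lemma 2(1), the conditioning does not change the law of $\mathcal F$, and $(c,y)$ remains uniform and independent of $\mathcal F$. Because $s^m=s^0+\Phi_{\mathbf p}(y)$ with $s^0$ uniform, the variables $\mathbf p,y,s^m$ are independent and uniform.

Define lists that depend only on $(y,s^m)$:

$$
\mathcal L(i,p)=\bigcup_{j=1}^d\Big\{v'+s^m_j\ :\ \big(i,\,p,\,s^m_j+\varphi_p(y_{>i}),\,v'\big)\in\mathcal P\Big\}.
$$

Each $s_j^m$ is uniform on $\Omega$ given $y$. By (6), the expected total size of the lists is at most $d|\mathcal P|/|\Omega|\le K$. Markov's inequality bounds the total by $gK$, except with probability $1/g$. The lists are independent of $\mathbf p$, so Lemma 3 applies. Except with probability $2/g$ in total, $\Phi_{\mathbf p}$ is injective on fitting vectors.

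If the trajectory is legal through the choice of the mask and exactly one fitting vector has image $s'^{\,0}+s^m$, call that vector $\hat y$. Otherwise put $\hat y=0$. The vector $y+\hat y$ is a function of $(\mathcal F,y)$ and is therefore independent of $c$.

On $\mathsf{Eq}$, the updates give

$$
s^i_j=s^m_j+\varphi_{p_j}(y_{>i}),\qquad s'^{\,i}_j=s^m_j+\varphi_{p_j}(y'_{>i}).
$$

On $\mathsf{Eq}\setminus\mathsf{Off}$, it follows that $y'$ fits $\mathbf p$ and that $\Phi_{\mathbf p}(y')=s'^{\,0}+s^m$. Under injectivity, $y'=\hat y$. The equality $t^m=t'^{\,m}$ then reads

$$
E_c(y+\hat y)=b_c .
$$

In a No instance this has probability at most $\delta$, which proves (8).

**Step 3: summing over rounds.** The exit coins and $\Lambda$ are fresh. Distinct registers receive the same label with probability $2^{-\ell}\le\delta$. By (7) and (8),

$$
\mathbb P(\mathsf{Win})\le g^{-2}\big(2gd\;\mathbb P(\mathsf{Bad})+2\delta+2/g\big).
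\tag{9}
$$

An unfinished run finishes in a given round with probability at least $(1-m/(2g))g^{-2}\ge1/(2g^2)$. So it starts at most $2g^2$ rounds unfinished in expectation, and it never finishes with probability at most $e^{-g/2}$.

A legal trajectory that finishes must realize $\mathsf{Win}$, because labels are copied to the pixels, where run and shadow agree. The first illegal move occurs in at most one round. Averaging (9) over histories and summing over rounds therefore gives

$$
\mathbb P(\text{legal})\le e^{-g/2}+\frac{2d}{g}+4\delta+\frac4g\le5\delta=\varepsilon^2
$$

for large $m$. By Lemma 2, $\mathrm{BC}\le\varepsilon$, so $\mathrm H\ge\sqrt{1-\varepsilon}\ge1-\varepsilon$. This proves Theorem 2. ∎

### C.7 Proof of Corollary 1

Let $Z_1$ be the least power of two that is at least every width in Section C.4. Let $Z_2$ be the largest power of two with $Z_2^{2-\gamma}\le(nZ_1)^{\gamma-1}$. Then $w=nZ_1Z_2$ is polynomially bounded, and

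$$
nZ_1Z_2^2\le w^\gamma\le2nZ_1Z_2^2 .
\tag{10}
$$

Extend each round after its checkpoint. The new layers keep the checkpoint state and two registers with ranges $[Z_1]$ and $[Z_2]$. They read public values $(\tau_1,\tau_2,\tau_2')\in[Z_1]\times[Z_2]^2$ one coin at a time. Starting from fixed register contents, $A$ stores $(\tau_1,\tau_2)$ and $B$ stores $(\tau_1,\tau_2')$. Both registers are forgotten after the round.

Every new layer has $w$ neurons. Pad all other hidden layers to width $w$ with isolated neurons.

In a Yes instance, use $\theta$ on the old layers and fix the padding. In a new layer, use one common neuron for each $(u,\tau_1,\tau_2,\tau_2')$, where $u$ is a checkpoint state with its stored coin. Project it to $(u,\tau_1,\tau_2)$ in $A$ and to $(\theta u,\tau_1,\tau_2')$ in $B$. By (10), this respects the budget. Each coin determines one successor in each network, and both lifts put the whole weight on the corresponding common neuron. No further overlap is lost, so $\mathrm H_\gamma\le\varepsilon$.

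In a No instance, redefine $\mathcal P$. Include a quadruple if the last new layer of the round represents its pair of audit states for at least half of the values $(\tau_1,\tau_2,\tau_2')$. By (10),

$$
|\mathcal P|\le\frac{2w^\gamma}{Z_1Z_2^2}\le4n\le n^{2-\varepsilon}.
$$

An audit outside $\mathcal P$ now forces an illegal move with probability at least $1/2$. Hence (7) holds with $4gd$ in place of $2gd$. The rest of Section C.6 is unchanged, with $4d/g$ in place of $2d/g$. ∎

## D Randomization After Alignment

### D.1 Proof of Theorem 3, part 1

The Routing Game never moves to an inactive hidden neuron. Under the assumptions, no trajectory stops, and each sign has mass $1/2$ at every active neuron.

Let $\overline e_l$ be the maximum of $1-C_l$ over pairs of active neurons, and put $\overline e_0=1$. In (2), choose $P^\kappa=Q^\kappa$ to be any coupling of the two rows of sign $\kappa$. This gives $\overline e_l\le\overline e_{l-1}$.

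For $l\le k+1$, the layers below $l$ are shared, so $C_{l-1}(i,i)=1$. Maximal couplings put total mass at most $\Delta_l$ off the diagonal. Hence $\overline e_l\le\Delta_l\,\overline e_{l-1}$. Since $\mathrm H_\infty^2=\overline e_L$, the claim follows. ∎

### D.2 Proof of Theorem 3, part 2

All asymptotic statements below hold with probability tending to one. Call a pair $(j,j')\in V_l^A\times V_l^B$ *separate* if $l>k$ or $j\ne j'$. For $1\le l\le k+1$, a separate pair has independent incoming weights and the same incoming activations.

**Row statistics.** Condition on the incoming activations $a$. In layer $1$, absorb the signs of $x$ into the weights, so that $a$ is the all-ones vector. In later layers, the law of large numbers for rectified Gaussians gives $a\neq0$ and $\|a\|_2^2/\|a\|_1^2=O(1/n)$.

Let $\xi,\xi'$ be independent standard Gaussians, representing standardized weights. Let $\psi$ be any of

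$$
[\xi]^\kappa,\qquad\min([\xi]^\kappa,[\xi']^\kappa),\qquad\sqrt{[\xi]^\kappa[\xi']^\kappa}.
$$

Each is subgaussian. For independent copies $\psi_i$, Hoeffding's inequality gives

$$
\mathbb P\Big(\Big|\sum_i a_i\psi_i/\|a\|_1-\mathbb E\psi\Big|>n^{-1/4}\Big)\le 2e^{-\Omega(\sqrt n)}.
$$

A union bound over all neurons verifies the assumptions of part 1. A union bound over pairs gives, uniformly for separate active pairs in layers $l\le k+1$ with rows $\mu,\nu$,

$$
\sum_{\kappa,i}\min(\mu_{\kappa i},\nu_{\kappa i})=\frac{\mathbb E\min([\xi]^+,[\xi']^+)}{\mathbb E[\xi]^+}+o(1),\qquad
\sum_{\kappa,i}\sqrt{\mu_{\kappa i}\nu_{\kappa i}}=\frac{(\mathbb E\sqrt{[\xi]^+})^2}{\mathbb E[\xi]^+}+o(1).
$$

In polar coordinates, the first ratio is

$$
\frac{2\int_0^{\pi/4}\sin u\,du}{\int_0^\pi\sin u\,du}=1-2^{-1/2}.
$$

So the rows have total variation distance $2^{-1/2}+o(1)$. The second ratio is strictly below $\mathbb P(\xi>0)=1/2$, by strict Cauchy–Schwarz.

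**The original distance.** No trajectory stops, and the overlap arriving at any layer is at most one. Thus $\mathrm{BC}(A,B)$ is at most the largest overlap of equally indexed active rows in layer $k+1$, which is below $1/2$. For the cyclically renumbered copy, apply the same argument in layer $1$.

**Upper bound.** Part 1 gives $\mathrm H_\infty^2\le2^{-(k+1)/2}+o(1)\le2^{-k/2}$.

**Lower bound.** Let $\underline e_l$ be the minimum of $1-C_l$ over separate active pairs. Since $C_1$ is the row overlap, $\underline e_1\ge1/2$.

Let $2\le l\le k+1$ and $0\le e\le\min(\underline e_{l-1},1/2)$. On active pairs,

$$
C_{l-1}(i,i')\le1-e+e\,\mathbf 1\{i=i'\}.
$$

Only active pairs contribute to (2). Fix a separate active pair in layer $l$ whose rows have total variation distance $\Delta$. Regard the maximizers $P,Q$ as probability distributions on triples $(\kappa,i,i')$, and let $\lambda$ be their Hellinger distance.

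Use $\sqrt{uv}\le\min(u,v)+|u-v|/2$ and $d_{\rm TV}(P,Q)\le\sqrt2\,\lambda$. The marginal constraints then give

$$
\sum_{\kappa,i}\sqrt{P^\kappa_{ii}Q^\kappa_{ii}}\le1-\Delta+\sqrt2\,\lambda .
$$

Consequently,

$$
1-C_l(j,j')\ge(1-e)\lambda^2+e\Delta-\sqrt2\,e\lambda\ge e\Delta-\frac{e^2}{2(1-e)}\ge e(\Delta-e).
\tag{11}
$$

Define $\eta_1=1/2$ and $\eta_{l+1}=\eta_l(2^{-1/2}-\eta_l)$. Then $0<\eta_l\le2^{-(l+1)/2}$. Applying (11) with $e=\min(\underline e_{l-1},\eta_{l-1})$ shows by induction that $\underline e_l\ge\eta_l-o(1)$ for $l\le k+1$. Moreover,

$$
\eta_{k+1}=\tfrac12\,2^{-k/2}\prod_{l=1}^k(1-\sqrt2\,\eta_l)\ge2c\,2^{-k/2},\qquad c:=\tfrac14\prod_{l\ge1}(1-2^{-l/2})>0 .
$$

For $l>k+1$, all pairs in layer $l-1$ are separate. Since $\sum\sqrt{PQ}\le1$, recursion (2) gives $\underline e_l\ge\underline e_{l-1}$. Therefore $\mathrm H_\infty^2=\underline e_L\ge c\,2^{-k/2}$ for large $n$. ∎
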